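# Boltzmann Prior Descent Can Fail at Every Constant Temperature in Monotone Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior descent approaches a finite mean field game (MFG) by repeatedly solving a regularized game and using the solution as the next prior policy. Its relative entropy version is a proximal point method. We show that its Boltzmann version, which uses the ordinary optimal action values, can fail almost as badly as possible under monotonicity. For every horizon $T\ge3$ and every $\varepsilon>0$, we construct a Lipschitz, weakly monotone MFG in which exploitability never exceeds $1$. At every constant temperature, from every positive prior and for every selection of inner equilibria, all sufficiently late iterates have exploitability at least $1-\varepsilon$. We also characterize the useful temperature schedules: the best iterate converges to zero exploitability in all monotone games if and only if $\liminf_k\eta_k\sum_{l<k}\eta_l^{-1}=0$, and then it does so in all games. For temperatures bounded below, the failure persists under truncated inner loops. A smaller but permanent error occurs in a strictly monotone linear congestion game, from the uniform prior, under every schedule for which the inner iteration converges. In both games, the relative entropy version converges at every constant temperature.

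## 1 Introduction

Mean field games (Huang et al. (2006), Lasry and Lions (2007)) replace a large population of agents by one representative agent and a distribution over states. An equilibrium is a fixed point of the map that sends this distribution to the one generated by a best response. In finite games, iterating this map often fails.

Cui and Koeppl (2021) smooth the best response with a temperature $\eta$ and a prior policy, using either relative entropy regularization or Boltzmann policies. They prove that the iteration contracts for large $\eta$, and that its fixed points are approximate equilibria for small $\eta$. To bridge the two regimes they propose *prior descent*: solve the game at a temperature that allows convergence, make the solution the new prior, and repeat. The two versions behave similarly in their experiments. Their deep Q-learning method uses the Boltzmann version, and they suggest that prior descent would improve it. They leave the automatic choice of temperatures for future work.

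The natural class in which to expect a guarantee is that of monotone games. There the relative entropy version has since been analyzed as a proximal point method (Isobe et al. (2024)). We determine what the Boltzmann version can guarantee in this class.

**A motivating example.** Suppose that agents choose between two rooms, and that one room contains a button. Pressing it pays a little today, but has been costly on average. Prior descent remembers the average, so almost nobody presses it. The optimal action value of the room nevertheless includes today's payment, and agents are drawn into the room. In a monotone game, a reward normally falls when agents respond to it. Here they respond without collecting it, so the reward does not fall. A sequence of such buttons can steer the population indefinitely.

**Our contribution.** We construct monotone games in which Boltzmann prior descent ends up almost maximally exploitable. One game defeats all constant temperatures, however small, all positive priors and all exact solvers of the inner problem.

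For general schedules, the relevant quantity is the weight $\rho_k$ of past action values relative to the current ones. If $\rho_k\to\rho$ and $\sum_k\eta_k^{-1}=\infty$, the worst-case limiting exploitability lies between
$$1-(1+\rho)^{-(T-1)}\qquad\text{and}\qquad\min\{1,(T-1)\rho\}.$$
These bounds differ by a factor of at most two. The lower bound holds in monotone games, while the upper bound holds in all games. Monotonicity therefore does not enlarge the set of schedules with a best-iterate guarantee.

Finally, we treat truncated inner loops, give a second example with strictly decreasing linear congestion rewards, and verify that the relative entropy version solves both examples.

## 2 Finite mean field games

### 2.1 Games and exploitability

A game consists of finite sets $\mathcal S$ and $\mathcal A$, times $0,\dots,T-1$, an initial law $\mu_0$, transitions $p(s'\mid s,a,\nu)$ and rewards $r(s,\nu)$, where $\nu\in\mathcal P(\mathcal S)$. Throughout, rewards do not depend on the action, and the following holds.

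**Assumption 1.** The functions $r$ and $p$ are Lipschitz continuous in $\nu$.

A Markov policy $\pi$ induces the mean field $\mu=\Psi(\pi)$ given by
$$\mu_{t+1}(s')=\sum_{s,a}\mu_t(s)\,\pi_t(a\mid s)\,p(s'\mid s,a,\mu_t).$$
Fixing $\mu$ gives a Markov decision process. Write $J^\mu(\pi)$ for its expected total reward, and $V^*(\mu,t,s)$ and $Q^*(\mu,t,s,a)$ for its optimal value functions. For $\mu=\Psi(\pi)$, the exploitability of $\pi$ is
$$\Delta J(\pi)\equiv\max_{\pi'}J^\mu(\pi')-J^\mu(\pi)=\sum_{t,s,a}\mu_t(s)\pi_t(a\mid s)\big(V^*(\mu,t,s)-Q^*(\mu,t,s,a)\big).\tag{1}$$
The second expression follows by telescoping the Bellman equation. The pair $(\pi,\mu)$ is a mean field equilibrium (MFE) if $\Delta J(\pi)=0$.

We call a game *normalized* if, for every induced mean field and from every time and state, the expected remaining rewards of any two policies differ by at most $1$. Then $\Delta J\le1$. Every game can be normalized by scaling its rewards.

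### 2.2 Monotone games

**Definition 1.** A game is *monotone* if $p$ does not depend on $\nu$ and
$$\sum_s\big(r(s,\nu)-r(s,\nu')\big)\big(\nu(s)-\nu'(s)\big)\le0\qquad\text{for all }\nu,\nu'\in\mathcal P(\mathcal S).\tag{2}$$
It is a *linear congestion game* if, in addition, $r(s,\nu)=r_0(s)-r_1(s)\nu(s)$ with $r_1(s)>0$ for all $s$.

In a linear congestion game, (2) is strict whenever $\nu\ne\nu'$.

## 3 Prior descent

### 3.1 Runs and their memory

A *schedule* is any sequence of temperatures $\eta_1,\eta_2,\ldots>0$. Put
$$h_k\equiv\frac1{\eta_k},\qquad\tau_k\equiv\sum_{l\le k}h_l,\qquad\rho_k\equiv\frac{\tau_{k-1}}{h_k}.$$

**Definition 2.** A *run* of Boltzmann prior descent starts from a policy $\pi^0=q$ with smallest probability $q_{\min}>0$ and satisfies, for all $k\ge1$,
$$\pi^k_t(a\mid s)\propto\pi^{k-1}_t(a\mid s)\exp\big(h_kQ^*(\mu^k,t,s,a)\big),\qquad\mu^k=\Psi(\pi^k).\tag{3}$$

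Thus $(\pi^k,\mu^k)$ is an $\eta_k$-Boltzmann MFE with prior $\pi^{k-1}$. Such a pair exists for every positive prior and temperature (Cui and Koeppl (2021), Proposition 3). We allow any choice among several. Our statements hold for each sequence of temperatures separately, so they also cover temperatures chosen adaptively.

Unrolling (3) gives $\pi^k\propto q\exp\big(\sum_{l\le k}h_lQ^*(\mu^l)\big)$, so $\rho_k$ is the weight of the past relative to the present. We have $\rho_k\to\infty$ for schedules bounded away from zero and for polynomially decreasing ones. For $\eta_{k+1}=c\,\eta_k$ with $c<1$, we have $\rho_k\to c/(1-c)$.

### 3.2 A guarantee for all games

When the past has little weight, the usual low-temperature estimate applies.

**Proposition 1.** In a normalized game, every run satisfies
$$\Delta J(\pi^k)\le(T-1)\big(\rho_k+\eta_k\log(1/q_{\min})\big).$$

*Proof.* Fix $t$ and $s$, and write $Q_l=Q^*(\mu^l,t,s,\cdot)$. The distribution $x=\pi^k_t(\cdot\mid s)$ maximizes $\sum_{l\le k}h_l\langle x,Q_l\rangle-D_{\mathrm{KL}}(x\,\|\,q_t(\cdot\mid s))$. Compare it with the point mass at a maximizer $a^*$ of $Q_k$. This gives
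$$h_k\big(Q_k(a^*)-\langle x,Q_k\rangle\big)\le\log\frac1{q_{\min}}+\sum_{l<k}h_l\big(\langle x,Q_l\rangle-Q_l(a^*)\big)\le\log\frac1{q_{\min}}+\tau_{k-1}.$$
Insert this into (1), where the term $t=T-1$ vanishes. ∎

For $k=1$, this is a quantitative form of the mean field estimate behind Theorem 4 of Cui and Koeppl (2021).

## 4 Non-convergence in monotone games

### 4.1 Exact inner equilibria

Our main result is that Proposition 1 is essentially all that Boltzmann prior descent guarantees, even under monotonicity.

**Theorem 1.** Let $T\ge3$, $0<\rho<\infty$ and $\varepsilon>0$. There is a normalized monotone game of horizon $T$ with the following property. For every schedule with $\rho_k\ge\rho$ for all large $k$, every run from every positive prior has $\inf_k\Delta J(\pi^k)>0$. If also $\tau_k\to\infty$, then
$$\liminf_{k\to\infty}\Delta J(\pi^k)\ge1-(1+\rho)^{-(T-1)}-\varepsilon.$$

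*Proof.* See Appendix A.1 and A.2.

The game has three main parts.

- A *clock* is an action whose probability decays like $1/\tau_k$. Its logarithm advances in bounded steps, whatever the level of the temperatures.
- *Decoys* are the buttons of the motivating example. They read the clock and turn small populations, the *switches*, on and off in rotation.
- Each switch controls a *prize* for the main population. Some prize is always attractive, but each is poor on average, so the agents learn to avoid them all.

Taking $\rho$ large gives a single game for all constant temperatures. At a small constant $\eta$, the first iterate from the uniform prior has exploitability at most $(T-1)\eta\log|\mathcal A|$. Further outer iterations raise it to nearly $1$.

Since $1-(1+\rho)^{-n}\ge n\rho/(1+n\rho)\ge\frac12\min\{1,n\rho\}$, Theorem 1 and Proposition 1 agree up to a factor of two when $\rho_k\to\rho$ and $\tau_k\to\infty$. For arbitrary schedules they give an exact characterization.

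**Corollary 1.** For any schedule, the following are equivalent.

(a) $\liminf_k\rho_k=0$.

(b) In every game, every run has $\liminf_k\Delta J(\pi^k)=0$.

(c) In every monotone game with $T=3$, some run from some positive prior has $\inf_k\Delta J(\pi^k)=0$.

*Proof.* Scaling the rewards is equivalent to scaling all temperatures, which preserves $\rho_k$. Since $\eta_k\le\eta_1\rho_k$ for $k\ge2$, Proposition 1 shows that (a) implies (b). Runs exist, so (b) implies (c). If (a) fails, then (c) fails by Theorem 1. ∎

Condition (a) requires the temperature to drop, along a subsequence, to a vanishing fraction of every earlier temperature. No fixed rate of geometric cooling satisfies it.

### 4.2 Inner fixed point iteration

The basic solver for (3) is the fixed point iteration without averaging,
$$\pi^{k,0}=\pi^{k-1},\qquad\pi^{k,i}\propto\pi^{k-1}\exp\big(h_kQ^*(\Psi(\pi^{k,i-1}))\big).\tag{4}$$
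A *truncated run* sets $\pi^k=\pi^{k,I_k}$ for arbitrary integers $I_k\ge1$. The case $I_k=1$ is online mirror descent with optimal action values in place of on-policy values.

**Theorem 2.** Let $T\ge3$ and $\varepsilon>0$. For suitable parameters, the game of Theorem 1 has both of the following properties.

(i) If $q$ is uniform and every $\pi^k$ is the limit of (4), then $\inf_k\eta_k>0$.

(ii) If $\inf_k\eta_k>0$, then every run and every truncated run, from every positive prior, has $\inf_k\Delta J(\pi^k)>0$. If also $\tau_k\to\infty$, then $\liminf_k\Delta J(\pi^k)\ge1-\varepsilon$.

*Proof.* See Appendix A.3.

Hence no rule that selects temperatures at which (4) converges can solve this game from the uniform prior. Raising the temperature geometrically makes $\tau_k$ bounded, and the method then stalls at positive exploitability.

### 4.3 Linear congestion games

The preceding game is only weakly monotone, and some of its rewards oscillate. Neither feature is needed for non-convergence at the temperatures that (4) can handle.

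**Theorem 3.** There are a linear congestion game with $T=3$ and a constant $c>0$ such that the following hold for the uniform prior.

(i) If every $\pi^k$ is the limit of (4), then $\eta_k\ge1/8$ for all $k$.

(ii) If $\eta_k\ge1/8$ for all $k$, then every run has $\Delta J(\pi^k)\ge c$ for all $k$.

*Proof.* See Appendix A.4.

### 4.4 Relative entropy prior descent

The relative entropy version replaces $Q^*$ in (3) by the soft action values
$$\tilde Q_k(t,s,a)=r(s,\mu^k_t)+\sum_{s'}p(s'\mid s,a,\mu_t^k)\tilde V_k(t+1,s'),$$
$$\tilde V_k(t,s)=\eta_k\log\sum_a\pi^{k-1}_t(a\mid s)\,e^{\tilde Q_k(t,s,a)/\eta_k},$$
with $\tilde V_k(T,\cdot)=0$. The soft value gives little credit to an action that the prior has almost excluded. This difference removes the failure.

**Proposition 2.** In the games of Theorems 1–3, relative entropy prior descent satisfies $\Delta J(\pi^k)\to0$ at every constant temperature and from every positive prior.

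*Proof.* See Appendix A.5.

## 5 Related work

Boltzmann policies for MFGs appear in Guo et al. (2019), and regularized MFGs in Anahtarci et al. (2020). Prior descent is due to Cui and Koeppl (2021), who study it empirically. Our results do not contradict their theorems. Eich et al. (2025) compare equilibria based on optimal, on-policy and soft action values. Among these three, their convergence result for fictitious play in monotone games covers the soft values.

Positive results for multiplicative updates in monotone games include those of Pérolat et al. (2022) for continuous-time mirror descent and of Isobe et al. (2024) for the proximal point method. Mirror-prox methods are analyzed by Bayraktar et al. (2026) and in the preprint arXiv:2612.31259. We know of no earlier convergence theorem or counterexample for the update (3) in monotone games.

On the negative side, Yardim et al. (2024) prove PPAD-completeness for finite-horizon MFGs without monotonicity. Milionis et al. (2023) exhibit a game in which every dynamics of a broad class fails from some initial condition. Cai et al. (2024, 2025) and Lazarsfeld et al. (2026) show that optimistic multiplicative weights can be very slow in zero-sum games, and Anagnostides et al. (2026) show slowness of regularized learning in potential games. These rate bounds concern a long but finite period. Theorem 1 gives permanent failure in one monotone game, from all positive priors and at all constant temperatures.

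We use several earlier ideas. Cai et al. (2024) identified the effect of a long memory that keeps a currently good action unplayed. The $1/k$ decay at a degenerate boundary solution, which drives our clock, is studied by Azizian et al. (2022). The outward spiral in Theorem 3 is in the spirit of Shapley (1964). The left-right game in Lemma A.7 is the toy example of Cui and Koeppl (2021). Propositions 1 and 2 rely on standard mirror descent identities.

## 6 Conclusion

Monotonicity gives Boltzmann prior descent no best-iterate guarantee beyond the one that holds in all games, and that guarantee requires the prior to become negligible. The two versions of prior descent are therefore not interchangeable. They coincide for $T=2$, so our examples start at the shortest horizon at which they can differ.

The results have limits. In Theorem 1, the size and Lipschitz constant of the game depend on $T$, $\rho$ and $\varepsilon$. The onset of the failure depends on the run, and early iterates at low temperature are accurate. The constant in Theorem 3 is small, and its game has many duplicate actions. It remains open whether one strictly monotone game can defeat all constant temperatures.

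## A Proofs

We repeatedly use one consequence of (3). At a given time and state, the log-odds of two actions change in iteration $k$ by $h_k$ times the difference of their action values. The same holds for two groups of actions, if the actions within each group have the same transition law.

### A.1 Construction of the game in Theorem 1

**Constants.** Let $n=T-1$. We may assume $\varepsilon<1-(1+\rho)^{-n}$. Choose $\kappa\in(\frac1{1+\rho},1)$ and then $\beta>0$ such that
$$1-2\beta-\kappa^n\ge1-(1+\rho)^{-n}-\frac\varepsilon2,\qquad\frac1{1+\rho}+21\beta\le\kappa(1-2\beta).\tag{5}$$
Put $D=4+2/\rho$. Choose $P\ge16D$ with $2De^{1-P}\le\beta$, and let $m=\lceil P/\beta\rceil$.

We define $P$-periodic functions of a phase $\varphi$, measuring distances on the circle $\mathbb R/P\mathbb Z$.

- Let $\chi_1$ and $\chi_2$ be the distances to $[0,P/2]$ and to $[P/2,P]$. They are nonnegative and $1$-Lipschitz, have mean $P/16$, and satisfy $\min(\chi_1,\chi_2)=0$.
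- For $j=1,\dots,m$, let $g_j$ equal $1-\beta$ within distance $\beta$ of $jP/m$, equal $\beta$ at distance at least $2\beta$, and be linear in between. Then $\max_jg_j=1-\beta$ everywhere.

Let $\ell(x)=\log\frac{x}{1-x}$. Let $L$ be a common Lipschitz constant of the functions $\ell(g_j\pm\beta/2)$, and put $K=8(2L+1)/\beta$. The positive constants $\alpha,\Lambda,\gamma,\zeta$ are chosen below, in this order.

**Dynamics.** The actions are $0,\dots,m$. There is one switch $e=(t,j)$ for each $0\le t<n$ and $1\le j\le m$. The states $\mathsf C$, $\mathsf G$ and all $\mathsf X_e$ have initial mass $\alpha$ each. The remaining mass starts at $\mathsf H_0$.

| Role | State | Action $0$ | Other actions |
|---|---|---|---|
| clock | $\mathsf C$ | to $\mathsf Y$ | to $\mathsf N$ |
| switch | $\mathsf X_e$ | to $\mathsf U_e^+$ or $\mathsf W_e$, equally likely | to $\mathsf U_e^-$ or $\mathsf N$, equally likely |
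| choice of decoy | $\mathsf U_e^\pm$ | to $\mathsf N$ | $i\in\{1,2\}$ to $\mathsf Z^\pm_{e,i}$, the rest to $\mathsf N$ |
| main population | $\mathsf H_t$, $t<n$ | to $\mathsf H_{t+1}$ | $j$ to the prize $\mathsf B_{(t,j)}$ |
| left-right game | $\mathsf G$ | to $\mathsf L$ | to $\mathsf R$ |

The states $\mathsf Y$ and $\mathsf W_e$ are absorbing. All remaining states lead to $\mathsf N$. The left-right game is needed only for Theorem 2(i).

**Rewards.** For $\nu\in\mathcal P(\mathcal S)$, write
$$y=\gamma\,\nu(\mathsf Y),\qquad\varphi=\log\frac1y,\qquad w_e=\frac2\alpha\,\nu(\mathsf W_e),\qquad b_e=\nu(\mathsf B_e).$$
Let $\psi(b)=\zeta b/(\zeta+b)$. This function is concave, with $0\le\psi(b)\le\min(b,\zeta)$ and $0<\psi'\le\psi'(0)=1$. For $e=(t,j)$, define
$$\begin{aligned}
r(\mathsf Y,\nu)&=-y/n,\\
r(\mathsf Z^+_{e,i},\nu)&=Ky\big(g_j(\varphi)-2\chi_i(\varphi)\big)-\nu(\mathsf Z^+_{e,i}),\\
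r(\mathsf Z^-_{e,i},\nu)&=Ky\big(w_e-2\chi_i(\varphi)\big)-\nu(\mathsf Z^-_{e,i}),\\
r(\mathsf W_e,\nu)&=-\Lambda y^2w_e-\tfrac2\alpha\kappa^t\psi(b_e),\\
r(\mathsf B_e,\nu)&=\kappa^tw_e\psi'(b_e),\\
r(\mathsf H_n,\nu)&=\kappa^n,\qquad r(\mathsf L,\nu)=-\nu(\mathsf L),\qquad r(\mathsf R,\nu)=-\nu(\mathsf R).
\end{aligned}$$
All other rewards are zero.

If $f$ is bounded and Lipschitz, then $y\mapsto yf(\log(1/y))$, extended by $0$ at $y=0$, is Lipschitz with constant $\sup|f|+\operatorname{Lip}f$. Hence Assumption 1 holds.

Let $\Delta$ denote the difference between the values at $\nu$ and $\nu'$. By the same observation, the first term $f$ of each decoy reward satisfies
$$|\Delta f|\le K'\big(|\Delta y|+|\Delta(yw_e)|\big),$$
where $K'$ does not depend on $\alpha,\Lambda,\gamma,\zeta$. Set $\Lambda=4K'^2/\alpha$.

**Lemma A.1.** For all sufficiently small $\gamma$, the game is monotone.

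*Proof.* We bound the terms of (2). The states $\mathsf L$ and $\mathsf R$ contribute at most zero, and $\mathsf Y$ contributes $-(\Delta y)^2/(n\gamma)$.

Fix $e$ and omit it from the notation. A decoy of mass $z$ contributes $(\Delta f-\Delta z)\Delta z\le(\Delta f)^2/4$. The four decoys of $e$ therefore contribute at most
$$2K'^2\big((\Delta y)^2+(\Delta(yw))^2\big).$$
We have the identity $\Delta(y^2w)\,\Delta w=(\Delta(yw))^2-ww'(\Delta y)^2$, and $ww'\le4/\alpha^2$. So the first term of $r(\mathsf W_e)$ contributes at most
$$-2K'^2(\Delta(yw))^2+8K'^2\alpha^{-2}(\Delta y)^2.$$
Its second term and the prize together contribute $\kappa^t$ times
$$w\big[\psi(b')-\psi(b)-\psi'(b)(b'-b)\big]+w'\big[\psi(b)-\psi(b')-\psi'(b')(b-b')\big],$$
which is nonpositive by concavity. The total is at most
$$\Big(2nmK'^2(1+4\alpha^{-2})-\frac1{n\gamma}\Big)(\Delta y)^2,$$
and this is nonpositive for small $\gamma$. ∎

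**Normalization.** On an induced mean field, $y\le\gamma$ and $w_e\le1$. Each decoy, as well as $\mathsf L$ and $\mathsf R$, has mass at most $\alpha$. For small $\gamma$ and $\zeta$, all rewards outside the states $\mathsf B_e$ and $\mathsf H_n$ therefore have absolute value at most $2\alpha$. A path visits the set of these exceptional states at most once, and the reward there lies in $[0,1]$. Dividing the rewards by $1+4T\alpha$ thus normalizes the game. We choose $\alpha$ with
$$\frac{1-(nm+2)\alpha}{1+4T\alpha}\ge1-\frac\varepsilon2.\tag{6}$$
Scaling the rewards only scales the temperatures, which affects no hypothesis of Theorems 1 and 2. We therefore analyze the unscaled game.

### A.2 Proof of Theorem 1

Fix a run. In $\mu^k$, the quantities $y$ and $w_e$ are constant over the times $1,\dots,n$. Denote them by $y_k$ and $w_{e,k}$, and put
$$\varphi_k=\log(1/y_k),\qquad d_k=h_ky_k,\qquad b_{e,k}=\mu^k_{t+1}(\mathsf B_e)\quad\text{for }e=(t,j).$$
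Here $w_{e,k}$ is the probability of action $0$ at $\mathsf X_e$. Likewise $y_k=\gamma\alpha u_k$, where $u_k$ is the probability of action $0$ at $\mathsf C$. Asymptotic notation refers to $k\to\infty$, with constants that may depend on the run.

Action $0$ at $\mathsf C$ loses exactly $y_k$, so
$$\ell(u_k)=\ell(u_{k-1})-d_k,\qquad\Delta J(\pi^k)\ge\alpha u_ky_k>0.\tag{7}$$
If $\tau_k$ is bounded, then $\sum_kd_k<\infty$. Hence $u_k$ stays bounded away from zero and $\inf_k\Delta J(\pi^k)>0$.

From now on, assume $\tau_k\to\infty$. By (7), it suffices to prove the bound on the limit inferior.

**Lemma A.2.** Let $a_k\ge0$ and $\sum_ka_k=\infty$. Suppose that, for all large $k$, $v_k>0$ implies $v_k\le v_{k-1}-a_k$. Then $v_k\le0$ for all large $k$.

*Proof.* The sequence cannot remain positive forever. For large $k$, it cannot pass from a nonpositive value to a positive one. ∎

The next lemma makes the construction independent of the level of the temperatures.

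**Lemma A.3 (clock).** We have $\varphi_k\uparrow\infty$ and $(\varphi_k-\varphi_{k-1})/d_k\to1$. For all large $k$,
$$\varphi_k-\varphi_{k-1}\le D,\qquad\tfrac12\le\tau_ky_k\le D.$$

*Proof.* By (7), $u_k$ decreases. A positive limit would give $\sum_kd_k=\infty$, contradicting (7). So $u_k\to0$. The derivative of $\log u$ with respect to $\ell(u)$ is $1-u$, whence
$$(1-u_{k-1})d_k\le\varphi_k-\varphi_{k-1}\le d_k.$$
This proves the first two claims. It also gives
$$\frac1{y_k}-\frac1{y_{k-1}}=\frac{1-e^{-(\varphi_k-\varphi_{k-1})}}{y_k}\le h_k,\tag{8}$$
so $1/y_k\le1/y_0+\tau_k\le2\tau_k$ for large $k$.

Let $v_k=\log(\tau_ky_k/D)$. For large $k$,
$$v_k-v_{k-1}\le\frac{h_k}{\tau_{k-1}}-\frac{d_k}2\le\frac{h_k}{\tau_k}\Big(1+\frac1\rho-\frac{\tau_ky_k}2\Big).$$
If $v_k>0$, the right side is at most $-h_k/\tau_k$. Moreover $\sum_kh_k/\tau_k=\infty$, because $\prod_{l=2}^k(1-h_l/\tau_l)=\tau_1/\tau_k\to0$. Lemma A.2 yields $\tau_ky_k\le D$ for large $k$. Finally, $\varphi_k-\varphi_{k-1}\le d_k\le\tau_ky_k$. ∎

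**Lemma A.4 (decoys).** Every decoy is chosen with probability $O(y_k^2)$. For $e=(t,j)$,
$$V^*(\mu^k,1,\mathsf U_e^+)=Ky_kg_j(\varphi_k)+O(y_k^2),\qquad V^*(\mu^k,1,\mathsf U_e^-)=Ky_kw_{e,k}+O(y_k^2).$$

*Proof.* The function $\chi_i$ is $1$-Lipschitz with mean $P/16\ge D$. Comparing a Riemann sum with the integral and using Lemma A.3 gives
$$\sum_{l\le k}(\varphi_l-\varphi_{l-1})\chi_i(\varphi_l)\ge\Big(\frac P{16}-\frac D2\Big)\varphi_k-O(1)\ge2\varphi_k-O(1).$$
The log-odds of action $i$ against action $0$ at $\mathsf U_e^\pm$ are therefore at most
$$O(1)+K\sum_{l\le k}d_l\big(1-2\chi_i(\varphi_l)\big)\le-3K\varphi_k+o(\varphi_k).$$
This is at most $-2\varphi_k$ for large $k$, which proves the first claim. The value of $\mathsf U_e^\pm$ is the maximum of $0$ and its two decoy rewards. The formulas follow from $\min(\chi_1,\chi_2)=0$. ∎

**Lemma A.5 (switches).** Let $e=(t,j)$. For all large $k$, $w_{e,k}\le g_j(\varphi_k)+\beta/2$. If $b_{e,k}=o(y_k)$, then also $w_{e,k}\ge g_j(\varphi_k)-\beta/2$ for all large $k$.

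*Proof.* At $\mathsf X_e$, the advantage of action $0$ over the other actions is
$$\tfrac12\Big(V^*(\mu^k,1,\mathsf U_e^+)-V^*(\mu^k,1,\mathsf U_e^-)-n\Lambda y_k^2w_{e,k}-\tfrac2\alpha\kappa^t\psi(b_{e,k})\Big).$$
By Lemma A.4,
$$\ell(w_{e,k})-\ell(w_{e,k-1})=\frac{Kd_k}2\big(g_j(\varphi_k)-w_{e,k}-\xi_k+o(1)\big),\qquad\xi_k=\frac{2\kappa^t\psi(b_{e,k})}{\alpha Ky_k}\ge0.\tag{9}$$
Put $v_k=\ell(w_{e,k})-\ell(g_j(\varphi_k)+\beta/2)$. If $k$ is large and $v_k>0$, the increment (9) is at most $-K\beta d_k/8$. The second term of $v_k$ changes by at most $L(\varphi_k-\varphi_{k-1})\le2Ld_k$. Thus $v_k\le v_{k-1}-d_k$. Since $\sum_kd_k=\infty$, Lemma A.2 gives the upper bound.

If $b_{e,k}=o(y_k)$, then $\xi_k\to0$. The same argument then applies to $\ell(g_j(\varphi_k)-\beta/2)-\ell(w_{e,k})$. ∎

**Lemma A.6 (averages).** For every $j$,
$$\limsup_k\frac1{\tau_k}\sum_{l\le k}h_l\big(g_j(\varphi_l)+\beta\big)\le\frac1{1+\rho}+19\beta.$$

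*Proof.* The set $\{g_j>\beta\}\subset\mathbb R$ consists of intervals of length $4\beta$, one per period, which we call windows. Let $A_k$ be the sum of $h_l$ over those $l\le k$ for which $\varphi_l$ lies in a window. It suffices to show
$$\limsup_kA_k/\tau_k\le\frac1{1+\rho}+17\beta.$$
The ratio $A_k/\tau_k$ does not increase at indices outside the windows, and it tends to zero if windows are visited only finitely often. So consider a large $k$ with $\varphi_k$ in a window. Let $k'$ be the first index in that window. Then $k'\to\infty$ with $k$. We split $A_k$ into three parts and use Lemma A.3.

- Indices $l$ in earlier windows satisfy $\varphi_l\le\varphi_k-P+1$. Their total weight is at most $O(1)+De^{1-P}/y_k\le O(1)+\beta\tau_k$.
- The index $k'$ has weight $h_{k'}=\tau_{k'}/(1+\rho_{k'})\le\tau_k/(1+\rho)$.
- The indices $k'<l\le k$ have total weight $\sum_ld_l/y_l\le2(\varphi_k-\varphi_{k'})/y_k\le16\beta\tau_k$.

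Adding these bounds proves the lemma. ∎

We now show, by backward induction on $t$, that
$$\liminf_kV^*(\mu^k,t,\mathsf H_t)\ge(1-2\beta)\kappa^t.\tag{10}$$
This holds for $t=n$, where the value is $\kappa^n$. Suppose that it holds for $t+1$, and let $e=(t,j)$.

By the upper bound of Lemma A.5, the reward of $\mathsf B_e$ in iteration $l$ is at most $\kappa^t(g_j(\varphi_l)+\beta)$ for large $l$. Lemma A.6, the induction hypothesis and (5) give
$$\limsup_k\frac1{\tau_k}\log\frac{\pi^k_t(j\mid\mathsf H_t)}{\pi^k_t(0\mid\mathsf H_t)}\le\kappa^t\Big(\frac1{1+\rho}+19\beta-\kappa(1-2\beta)\Big)\le-2\beta\kappa^t.$$
Hence $b_{e,k}\le\pi^k_t(j\mid\mathsf H_t)\le e^{-\beta\kappa^t\tau_k}$ for large $k$. Since $y_k\ge1/(2\tau_k)$, we get $b_{e,k}=o(y_k)$.

The lower bound of Lemma A.5 now applies to every $j$. As $\max_jg_j=1-\beta$ and $\psi'(b_{e,k})\to1$, the best prize available from $\mathsf H_t$ is worth at least $(1-\frac32\beta-o(1))\kappa^t$. This proves (10).

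The induction also shows that an agent starting at $\mathsf H_0$ reaches $\mathsf H_n$ with probability tending to one. Its expected reward therefore tends to $\kappa^n$. By (10) at $t=0$,
$$\liminf_k\Delta J(\pi^k)\ge\big(1-(nm+2)\alpha\big)(1-2\beta-\kappa^n).$$
Dividing by $1+4T\alpha$ and using (5) and (6) completes the proof. ∎

### A.3 Proof of Theorem 2

Take the game of Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$, and with $\rho$ so large that $(1+\rho)^{-n}\le\varepsilon/2$. Part (i) follows from the next lemma with $x_0=1/(m+1)$.

**Lemma A.7.** Suppose that a state $\mathsf G$ of initial mass $\alpha$ offers a choice between states $\mathsf L$ and $\mathsf R$. Suppose that these cannot be reached otherwise, have rewards $-\nu(\mathsf L)$ and $-\nu(\mathsf R)$, and lead to the same state. Let $x_k$ be the probability that $\pi^k$ chooses $\mathsf L$, with $x_0\ne1/2$. If every $\pi^k$ is the limit of (4), then $\eta_k\ge2\alpha x_0(1-x_0)$ for all $k$.

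*Proof.* On the log-odds of $\mathsf L$, iteration (4) applies the strictly decreasing map
$$f(\theta)=\ell(x_{k-1})+h_k\alpha\big(1-2\ell^{-1}(\theta)\big),$$
starting from $\ell(x_{k-1})$. If $x_{k-1}\ne1/2$, its unique fixed point $\ell(x_k)$ has $x_k$ strictly between $x_{k-1}$ and $1/2$. By induction this holds for every $k$, and $x_k(1-x_k)\ge x_0(1-x_0)$.

Since $f$ is injective, the orbit never equals the fixed point. Convergence therefore requires $|f'(\ell(x_k))|=2h_k\alpha x_k(1-x_k)\le1$. ∎

For (ii), $\inf_k\eta_k>0$ implies $\rho_k\to\infty$, so Theorem 1 covers exact runs.

Consider a truncated run. If $\tau_k$ is bounded, the clock probability again stays bounded away from zero, and so does $\Delta J$. Assume that $\tau_k\to\infty$. Hats will denote quantities computed from $\pi^{k,I_k-1}$, the policy whose action values enter the update. Since $h_k$ and $Q^*$ are bounded, the action probabilities and state masses of all inner policies in iteration $k$ agree up to a constant factor. We check each step of A.2.

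*Clock.* The log-odds decrease by $h_k\hat y_k$, so $y_k\downarrow0$ as before. The clock log-odds of all inner policies then differ by $O(y_k)$. Thus
$$\hat y_k/y_k\to1,\qquad\hat\varphi_k=\varphi_k+o(1),\qquad\varphi_k-\varphi_{k-1}=(1+o(1))d_k\to0.$$
The equality in (8) gives $1/y_k-1/y_{k-1}=(1+o(1))h_k$, so $\tau_ky_k\to1$. Hence Lemma A.3 holds, and with it Lemma A.6.

*Decoys.* Replacing $y_l,\varphi_l$ by $\hat y_l,\hat\varphi_l$ changes the bound on the log-odds by $o(\varphi_k)$. Lemma A.4 therefore holds for every inner policy.

*Switches.* Equation (9) holds with $\hat w_{e,k}$ in place of $w_{e,k}$ on its right side, and with $\xi_k$ within a constant factor of $b_{e,k}/y_k$. There are two cases.

- Along indices with $b_{e,k}\le\sqrt{y_k}$, the switch log-odds of all inner policies differ by $O(y_k+b_{e,k})=o(1)$. So $\hat w_{e,k}=w_{e,k}+o(1)$, and (9) applies as before.
- Along the other indices, $\xi_k\to\infty$. So the increment is at most $-K\beta d_k/8$ for large $k$.

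This proves the upper bound of Lemma A.5. Its lower bound uses only the first case.

*Prizes.* The advantage of action $0$ at $\mathsf X_e$ is at most $O(y_k)$ for every inner policy. Hence, for large $k$,
$$\hat w_{e,k}\le w_{e,k-1}+o(1)\le g_j(\varphi_k)+\beta.$$
This is the bound used in the induction for (10). Once $b_{e,k}=o(y_k)$ is known, we have $\hat w_{e,k}=w_{e,k}+o(1)$ and $\hat b_{e,k}\to0$. The induction therefore proves (10) for both $\hat\mu^k$ and $\mu^k$, and the conclusion follows as before. ∎

### A.4 Proof of Theorem 3

**The game.** We choose a small $\omega>0$, then a much smaller $\delta>0$, and finally a large number of actions. In this section, the constants in $O(\cdot)$ are absolute.

The states $\mathsf X_1$, $\mathsf X_2$ and $\mathsf G$ have initial mass $1/3$ each. At $\mathsf G$, a quarter of the actions lead to $\mathsf L$ and the rest to $\mathsf R$. At $\mathsf X_1$ and $\mathsf X_2$, each action has a sign $\sigma\in\{\pm1\}$, with the following transitions.

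| State and sign | Probability $1/2$ | Probability $\omega/2$ | Probability $\delta$ | Otherwise |
|---|---|---|---|---|
| $\mathsf X_1,\sigma$ | $\mathsf U_{2,-\sigma}$ | $\mathsf U_{1,\sigma}$ | $\mathsf D_{1,-\sigma}$ | $\mathsf N$ |
| $\mathsf X_2,\sigma$ | $\mathsf U_{1,\sigma}$ | $\mathsf U_{2,\sigma}$ | $\mathsf D_{2,-\sigma}$ | $\mathsf N$ |

The state $\mathsf D_{j,\sigma}$ leads to $\mathsf Z_{j,\sigma}$. At $\mathsf U_{j,\sigma}$, a single action, the decoy, leads to $\mathsf Z_{j,\sigma}$. All other transitions lead to $\mathsf N$. The rewards are
$$r(\mathsf Z_{j,\sigma},\nu)=\frac\delta{12}-\nu(\mathsf Z_{j,\sigma}),\qquad r(\mathsf L,\nu)=-\nu(\mathsf L),\qquad r(\mathsf R,\nu)=-\nu(\mathsf R),$$
and $r(s,\nu)=-\delta^2\nu(s)$ at all other states. This is a linear congestion game. Lemma A.7 with $\alpha=1/3$ and $x_0=1/4$ proves (i).

**The update.** Let $x_j=\tanh\theta_j$ be the mean sign at $\mathsf X_j$, so that $2\theta_j$ is the log-odds of the two signs. At time $2$,
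$$r(\mathsf Z_{j,\sigma},\mu_2)=\frac\delta6\Big(\sigma x_j-\frac12\Big)-z_{j,\sigma},$$
where $z_{j,\sigma}\ge0$ is the mass arriving through the decoy. Put $\lambda_k=\delta h_k/24\le\delta/3$. In iteration $k$, the log-odds of this decoy increase by at most
$$4\lambda_k\big(\sigma x_j^k-\tfrac12+6\delta\big).\tag{11}$$
Define
$$N(u)=(u-\tfrac12)_+-(-u-\tfrac12)_+,\qquad F^0(x)=\big(-N(x_2),N(x_1)\big),$$
and $F(x)=F^0(x)+\omega\big(N(x_1),N(x_2)\big)$.

Suppose that all decoy probabilities of $\pi^k$ are at most $\delta^2$. Then $\mathsf U_{j,\sigma}$ has value $\frac\delta6(\sigma x_j^k-\frac12)_++O(\delta^2)$, and $\mathsf D_{j,\sigma}$ has value $O(\delta)$. The advantage of the positive sign at $\mathsf X_j$ is therefore $\frac\delta{12}F_j(x^k)+O(\delta^2)$. It follows that $\theta^k-\theta^{k-1}=O(\delta)$. Since $F$ is Lipschitz,
$$\theta^k-\theta^{k-1}=\lambda_k\big(F(x^{k-1})+O(\delta)\big).\tag{12}$$

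**Two auxiliary functions.** Let
$$E(\theta)=\sum_{j=1}^2\int_0^{\theta_j}N(\tanh v)\,dv,\qquad M(\theta)=2\theta_2-\tfrac12x_1x_2.$$
Both have bounded, Lipschitz gradients. Each integral is nonnegative and lies between $(|\theta_j|-1)/4$ and $|\theta_j|/2$, because $\tanh1>3/4$. Thus
$$\max_j|\theta_j|\ge E(\theta),\qquad|M(\theta)|\le8E(\theta)+3.$$
If $E(\theta)\ge1$, then
$$\langle\nabla E,F\rangle=\omega\big(N(x_1)^2+N(x_2)^2\big)\in[\omega/16,\ \omega/2].\tag{13}$$
Next,
$$\langle\nabla M,F^0\rangle-\big(x_1-\tfrac12\big)=2N(x_1)-x_1+\tfrac12+\tfrac12(1-x_1^2)x_2N(x_2)-\tfrac12(1-x_2^2)x_1N(x_1).\tag{14}$$
We bound the right side on the boundary of $[-1,1]^2$. For $|x_1|=1$, it is at least $1/4$. For $|x_2|=1$, it is concave in $x_1$ between consecutive points of $-1,-\frac12,\frac12,1$, where its values are $\frac12,\frac{19}{16},\frac3{16},\frac12$. By continuity, there is an absolute constant $E_0\ge1$ such that (14) is at least $1/8$ whenever $E(\theta)\ge E_0$.

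Fix a rational fraction of positive signs in $(0,1)$ such that the uniform prior has $E(\theta^0)\ge E_0$. Take $|\mathcal A|$ to be a multiple of $4$ and of the denominator of this fraction, so large that
$$\frac{e^{64E(\theta^0)+24}}{|\mathcal A|-1}\le\frac{\delta^2}2.\tag{15}$$

**Induction.** We claim that all decoy odds of $\pi^k$ are at most $\delta^2/2$, and that $0\le E(\theta^l)-E(\theta^{l-1})\le\omega\lambda_l$ for $1\le l\le k$. This holds for $k=0$. Assume that it holds up to $k-1$.

The quantity (11) is below $\log2$ for small $\delta$. So the decoy probabilities of $\pi^k$ are at most $\delta^2$, and (12) holds up to $k$. Taylor expansion and (13) give the claim for $E$ when $\delta/\omega$ is small.

For small $\omega$, Taylor expansion and (14) give, for every $l\le k$,
$$M(\theta^l)-M(\theta^{l-1})\ge\lambda_l\big(x_1^l-\tfrac12+6\delta+\tfrac1{16}\big).$$
Sum these inequalities and use $E(\theta^k)\le E(\theta^0)+\omega\sum_{l\le k}\lambda_l$. This yields
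$$\sum_{l\le k}\lambda_l\big(x_1^l-\tfrac12+6\delta\big)\le16E(\theta^0)+6+\big(8\omega-\tfrac1{16}\big)\sum_{l\le k}\lambda_l\le16E(\theta^0)+6.$$
Quarter turns of the plane preserve $E$ and commute with $F$. The same bound therefore holds with any $\sigma x_j$ in place of $x_1$. By (11) and (15), all decoy odds of $\pi^k$ are at most $\delta^2/2$. This closes the induction.

**Exploitability.** For every $k$ we have $E(\theta^k)\ge1$, so $\sigma x_j^k\ge3/4$ for some $j$ and $\sigma$. The state $\mathsf U_{j,\sigma}$ then has mass at least $\frac13\cdot\frac78\cdot\frac\omega2$. Its decoy has advantage at least $\delta/24-\delta^2$ and is chosen with probability at most $\delta^2$. By (1), $\Delta J(\pi^k)\ge\omega\delta/200$ for small $\delta$. ∎

### A.5 Proof of Proposition 2

Let $h=1/\eta$. The update reads $\log(\pi^l/\pi^{l-1})=h(\tilde Q_l-\tilde V_l)$. Telescoping along a trajectory of any policy $\pi$ gives
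$$hJ^{\mu^l}(\pi)=h\sum_s\mu_0(s)\tilde V_l(0,s)+\mathbb E_\pi\sum_t\log\frac{\pi_t^l(A_t\mid S_t)}{\pi_t^{l-1}(A_t\mid S_t)}.\tag{16}$$
The law of the trajectory does not depend on $l$, because the transitions do not depend on the mean field. Sum (16) over $l\le k$ and subtract the same identity for the policy $\pi^k$. Nonnegativity of relative entropy gives
$$\frac1k\sum_{l\le k}\big(J^{\mu^l}(\pi)-J^{\mu^l}(\pi^k)\big)\le\frac{T\log(1/q_{\min})}{hk}\qquad\text{for all }\pi.$$
It therefore suffices to show that each sequence $r(s,\mu^k_t)$ converges.

*The congestion game.* Let $(\pi^*,\mu^*)$ be an MFE, which exists under Assumption 1 (Cui and Koeppl (2021), Proposition 1). Apply (16) to $\pi^*$ and to $\pi^l$, subtract, and sum. This gives
$$h\sum_{l\le k}\big(J^{\mu^l}(\pi^*)-J^{\mu^l}(\pi^l)\big)\le T\log(1/q_{\min}).$$
By optimality of $\pi^*$ against $\mu^*$, each summand is at least $\delta^2\sum_t\|\mu_t^l-\mu_t^*\|_2^2$. Hence $\mu^k\to\mu^*$.

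*The game of A.1.* At $\mathsf C$, $\mathsf G$ and $\mathsf U_e^\pm$, the soft and optimal action values coincide, since later actions have no effect. Thus $y_k\to0$ and the decoy probabilities vanish, by Lemmas A.3 and A.4. The probability of $\mathsf L$ is monotone in $k$, as in Lemma A.7.

Action $0$ at $\mathsf U_e^\pm$ has value zero, so
$$h\sum_{l\le k}\tilde V_l(1,\mathsf U_e^\pm)=\log\frac{q_1(0\mid\mathsf U_e^\pm)}{\pi^k_1(0\mid\mathsf U_e^\pm)}.$$
This converges to a finite limit, because the actions other than the decoys keep their initial ratios. Consequently,
$$\ell(w_{e,k})+\frac{h\kappa^t}\alpha\sum_{l\le k}\psi(b_{e,l})$$
is the sum of a convergent sequence and a nonincreasing one. In particular, $w_{e,k}$ converges.

Suppose that $b_{e,k}\not\to0$. Then $\sum_l\psi(b_{e,l})=\infty$, so $w_{e,k}\to0$, and the accumulated value of the prize $\mathsf B_e$ is $o(\tau_k)$. On the other hand, the update of action $0$ gives, for each $t'<n$,
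$$h\sum_{l\le k}\tilde V_l(t',\mathsf H_{t'})\ge\log q_{\min}+h\sum_{l\le k}\tilde V_l(t'+1,\mathsf H_{t'+1}).$$
The accumulated value of action $0$ at $\mathsf H_t$ is thus at least $\kappa^n\tau_k-O(1)$. This forces $b_{e,k}\to0$, a contradiction.

Hence $b_{e,k}\to0$ for every $e$, and all rewards converge. ∎
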